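\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Un}{\mathcal{U}_n}
\newcommand{\Tn}{\mathcal{T}_n}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\as}{{\alpha_\star}}
\newcommand{\bs}{{\beta_\star}}
\newcommand{\ts}{{\theta_\star}}
\newcommand{\an}{{\alpha_n}}
\newcommand{\bn}{{\beta_n}}
\newcommand{\tn}{{\theta_n}}
\newcommand{\wcv}{\stackrel{\mathrm{law}}{\longrightarrow}}
\DeclareMathOperator{\mmd}{MMD}
\DeclareMathOperator{\var}{Var}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assumpt}{Assumption}
\renewcommand{\theassumpt}{A\arabic{assumpt}}

\title{A short proof of asymptotic normality for distribution free
MMD tests with estimated parameters}
\author{Claude}
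\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Br\"uck, Fermanian and Min proved that a weighted estimator of the squared maximum
mean discrepancy (MMD) yields a consistent specification test with a standard normal
null limit, even when the model parameters are estimated. We first give a short proof
of this theorem, for differentiable and non-differentiable generating functions
together, under a subset of the original assumptions. A deterministic inequality
bounds the degenerate variance estimator by the MMD estimator itself, and a reflection
argument bounds the latter. Second, we apply the same proof to their model comparison
test. That result needs an additional non-degeneracy condition, as we show by a
counterexample.
\end{abstract}

\section{Introduction}

A specification test asks whether the law $P$ of an i.i.d.\ sample is a member $P_\as$
of a parametric family $\{P_\alpha,\alpha\in\Theta_1\}$. When the model can be
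simulated, the maximum mean discrepancy (MMD) is a convenient distance for this task.
Let $k$ be a bounded positive definite kernel on the sample space, with reproducing
kernel Hilbert space $\mathcal H$. The mean embedding of $P$ is the Bochner integral
$\mu_P:=\int k(\cdot,x)\,\mathrm dP(x)$, and
$\mmd(P_1,P_2):=\|\mu_{P_1}-\mu_{P_2}\|_{\mathcal H}$. The kernel is called
characteristic if $P\mapsto\mu_P$ is injective.

Under the null, the usual estimator of $\mmd^2$ is a degenerate $U$-statistic whose
limiting law depends on $P$ \citep{gretton}. Estimating $\as$ changes this law again.
The effect of estimated parameters was studied by \citet{randles} for non-degenerate
statistics. \citet{dewet} and \citet{cuparic} treated degenerate statistics that are
squared $L_2$-norms, and \citet{key} and \citet{brb} treated kernel goodness-of-fit
statistics. To avoid such limits, \citet{bfm}, hereafter BFM, add a small multiple of a
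second, non-degenerate estimator of $\mmd^2$. This adapts the modification by
\citet{sw} of the test of \citet{vuong}. Their main theorem says that the studentized
sum is asymptotically standard normal under the null and diverges otherwise. It is
their Theorem 3.1 for differentiable generating functions and their Theorem 3.2 for
non-differentiable ones.\footnote{All statements about BFM refer to the revised
version of arXiv:2305.07549.}

The difficulty is to show that the degenerate estimator and its estimated variance are
both $O_\Pb(n^{-1})$ at the estimated parameter. The proof in BFM, the only one we know
of, treats them separately. It replaces the variance estimator by a $U$-statistic of
degree three and shows that this one is degenerate too. It then expands both statistics
in the parameter and determines the rates of both gradients. Without differentiability,
it uses two Hoeffding decompositions, expansions of both projections, and the
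equicontinuity of four further processes.

The aim of this paper is to replace that analysis with one inequality. Write
$\Un h(\alpha)$ for the degenerate estimator and $\tilde\sigma_\alpha^2$ for its
estimated variance, both defined below. If $|k|\le1$, then for every sample and every
$\alpha$,
\begin{equation}\label{key}
0\le\tilde\sigma^2_\alpha\le16A_n(\alpha),\qquad
A_n(\alpha):=\Un h(\alpha)+\frac4{n-2}.
\end{equation}
First, this shows that the degenerate variance needs no analysis of its own. Second, it
shows that $A_n$ is non-negative. We can therefore bound $A_n$ by adding a reflected
copy of it, in which the first order term has the opposite sign. That term cancels and
never has to be estimated.

The ingredients are elementary and have familiar relatives. The non-negativity of $A_n$
is essentially that of the biased MMD estimator \citep{gretton}. Inequality
\eqref{key} is an empirical version of the known bound of the asymptotic variance by a
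multiple of $\mmd^2$, which can be read from the variance formulas in \citet{wei}.
Controlling a function through its sign or size and its second derivative goes back to
\citet{landau} and \citet{glaeser}. The non-degenerate terms are handled by the
standard argument, as in \citet{randles} and BFM, and the final use of Slutsky's lemma
is that of BFM. We prove these steps too, so no result of BFM is used.

Section~\ref{sec:stat} recalls the test statistic. Section~\ref{sec:spec} states the
main theorem in its two forms. Section~\ref{sec:comp} deals with model comparison and
Section~\ref{sec:concl} concludes. The proofs are in the appendix.

\section{The weighted MMD test statistic}\label{sec:stat}

Let $(X_i)$ and $(U_i)$ be independent i.i.d.\ sequences with $X_i\sim P$. Let $F$ be a
measurable generating function, so that $Y_i:=F(U_i;\alpha)\sim P_\alpha$ for
$\alpha\in\Theta_1\subset\R^p$. For an even sample size $n\ge6$, set
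\begin{align*}
h_{ij}(\alpha)&:=k(X_i,X_j)-k(X_i,Y_j)-k(X_j,Y_i)+k(Y_i,Y_j),\\
q_{ij}(\alpha)&:=k(X_{2i-1},X_{2j-1})-k(X_{2i},Y_{2j})-k(X_{2j},Y_{2i})
+k(Y_{2i-1},Y_{2j-1}).
\end{align*}
Each $f\in\{h,q\}$ is a symmetric kernel evaluated on $N$ i.i.d.\ units. For $h$, the
units are the $N=n$ observations $(X_i,U_i)$. For $q$, they are the $N=n/2$ consecutive
pairs of observations. Both kernels have mean
$$M(\alpha):=\mmd^2(P_\alpha,P).$$
For a kernel of any degree, $\Un$ denotes the average over all tuples of distinct
units. With the row means $r_i^f:=(N-1)^{-1}\sum_{j\ne i}f_{ij}$, the variance
estimators of BFM are
$$
\tilde\sigma_\alpha^2:=\frac4n\sum_{i=1}^n\big\{r_i^h(\alpha)-\Un h(\alpha)\big\}^2,
\qquad
\tilde\sigma_{q,\alpha}^2:=\frac{16}n\sum_{i=1}^{n/2}
\big\{r_i^q(\alpha)-\Un h(\alpha)\big\}^2.
$$
Given an estimator $\an$ and possibly random weights $\epsilon_n>0$, their statistic is
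\begin{equation}\label{stat}
\Tn:=\sqrt n\,\frac{\Un h(\an)+\epsilon_n\,\Un q(\an)}
{\tilde\sigma_\an+\epsilon_n\tilde\sigma_{q,\an}}.
\end{equation}
A non-zero number divided by zero is read as $\pm\infty$. Since $\Tn$ is unchanged when
$k$ is multiplied by a positive constant, we take $|k|\le1$ throughout.

\section{Asymptotic behavior of the specification test}\label{sec:spec}

\subsection{Basic regularity conditions}

\begin{assumpt}\label{A1}
The kernel $k$ is measurable, bounded and characteristic. The point $\as$ is interior to
$\Theta_1$, the map $M$ is twice continuously differentiable near $\as$, and
$\mu_{P_\as}(X_1)$ is not a.s.\ constant. Moreover, $\sqrt n(\an-\as)=O_\Pb(1)$, and
$\epsilon_n\to0$ and $\sqrt n\epsilon_n\to\infty$ in probability.
\end{assumpt}

This consists of the rate conditions of BFM and their Assumptions 1--2, without the
compactness of $\Theta_1$ and the condition on supports. The estimator $\an$ may depend
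on both samples in any way.

\subsection{Asymptotic variances}

For $f\in\{h,q\}$, let $v_f$ be the variance of the conditional expectation of
$f_{12}(\as)$ given the first unit. Equivalently,
$v_f=\E[f_{12}(\as)f_{13}(\as)]-M(\as)^2$. Set $\sigma^2:=4v_h$ and
$\sigma_q^2:=8v_q$. For $f=q$, the conditional expectation is
\begin{equation}\label{proj}
\mu_P(X_1)-\mu_{P_\as}(X_2)+\mu_{P_\as}(Y_1)-\mu_P(Y_2).
\end{equation}
The four terms are independent and the second is not constant. Thus $\sigma_q>0$ under
Assumption~\ref{A1}.

\subsection{Differentiable generating functions}

\begin{assumpt}\label{A2}
There is an open ball $B\subset\Theta_1$ centered at $\as$ such that, for
$f\in\{h,q\}$, the map $\alpha\mapsto f_{12}(\alpha)$ is twice differentiable on $B$,
the variable $L^f_{12}:=\sup_{\alpha\in B}\|\nabla^2f_{12}(\alpha)\|$ is integrable,
and $\E[\nabla f_{12}(\as)]=\nabla M(\as)$.
\end{assumpt}

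Here the norm of a matrix is its operator norm. Assumption~\ref{A2} follows from
Assumptions 3--4 of BFM, whose conditions on the degree three kernel $g$ are not needed.
Hence the next result contains their Theorem 3.1.

\begin{thm}\label{thm:diff}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{enumerate}
\item If $P_\as=P$, then $\Tn\wcv\Nc(0,1)$.
\item If $P_\as\ne P$, then $\Tn\to+\infty$ in probability.
\end{enumerate}
\end{thm}

\subsection{Non-differentiable generating functions}

Put $D_i(\alpha):=k(\cdot,X_i)-k(\cdot,Y_i)$ and $m_\alpha:=\mu_P-\mu_{P_\alpha}$. By
the reproducing property,
\begin{equation}\label{gram}
h_{ij}(\alpha)=\langle D_i(\alpha),D_j(\alpha)\rangle,\qquad
M(\alpha)=\|m_\alpha\|^2,\qquad \|D_i(\alpha)\|\le2,\qquad\|m_\alpha\|\le2.
\end{equation}
Define the centered kernel $h^c$ and, for $f\in\{h,q\}$, a kernel $f^\triangle$ of
degree three by
$$
h^c_{ij}(\alpha):=\langle D_i(\alpha)-m_\alpha,D_j(\alpha)-m_\alpha\rangle,\qquad
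f^\triangle_{ijl}:=\tfrac13(f_{ij}f_{il}+f_{ji}f_{jl}+f_{li}f_{lj}).
$$
In the notation of BFM, the $h^c(\alpha)$ form the class $\mathcal F_c$, while
$g=4h^\triangle$ and $\xi=8q^\triangle$. The mean $\bar f(\alpha)$ and the $L_2$-norm
of a kernel are computed at fixed $\alpha$, before $\an$ is substituted. As in BFM, a
process indexed by kernels \emph{weakly converges} if it converges in law, for the
supremum norm, to a process with bounded and $L_2$-uniformly continuous paths.

\begin{assumpt}\label{A3}
There is an open neighborhood $B\subset\Theta_1$ of $\as$ such that:
\begin{enumerate}
\item[(i)] for $f\in\{h,q,h^\triangle,q^\triangle\}$, the process
$\big(\sqrt n\{\Un f(\alpha)-\bar f(\alpha)\}\big)_{\alpha\in B}$ weakly converges, and
$\|f(\an)-f(\as)\|_{L_2}\to0$ in probability;
\item[(ii)] the process $\big(n\,\Un h^c(\alpha)\big)_{\alpha\in B}$ weakly converges.
\end{enumerate}
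\end{assumpt}

Part (i) is Assumption 6 of BFM and part (ii) is the first condition in their
Assumption 8. The rest of Assumption 8 and all of Assumption 7 are not needed. Hence the
next result contains their Theorem 3.2.

\begin{thm}\label{thm:nondiff}
Both conclusions of Theorem~\ref{thm:diff} hold under Assumptions~\ref{A1}
and~\ref{A3}.
\end{thm}

Theorems~\ref{thm:diff} and~\ref{thm:nondiff} are proved together in
Appendices~\ref{app:ineq} and~\ref{app:spec}.

\section{Asymptotic behavior of the test for model comparison}\label{sec:comp}

\subsection{Regularity conditions and limiting law}

Consider a second model $Z_i:=G(V_i;\beta)\sim Q_\beta$, where the i.i.d.\ sequence
$(V_i)$ is independent of $(X_i,U_i)$. Upper indices will indicate the model. In this
section, $\theta:=(\alpha,\beta)$, the observations are $(X_i,U_i,V_i)$, and $h$, $q$,
$h^c$ and $M$ stand for differences. For instance,
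$$h(\theta):=h^{(1)}(\alpha)-h^{(2)}(\beta),\qquad
M(\theta):=\mmd^2(P_\alpha,P)-\mmd^2(Q_\beta,P).$$
The kernels $f^\triangle$, the variances and their estimators are built from these
differences by the same formulas as before. Then \eqref{stat}, with $\tn$ in place of
$\an$, is the comparison statistic of BFM.\footnote{Their formula for
$\tilde\sigma^2_{q,\alpha,\beta}$ is printed with $n$ pairs of observations. We read
$n/2$, as in their Appendix A.1.} Splitting the conditional expectations into
independent terms, as in \eqref{proj}, we get, at $\theta=\ts$,
\begin{align}
\sigma^2/4&=\var(\mu_{P_\as}-\mu_{Q_\bs})(X_1)+\var(\mu_P-\mu_{P_\as})(Y_1)
+\var(\mu_P-\mu_{Q_\bs})(Z_1),\label{varh}\\
\sigma_q^2/8&=\var(\mu_{P_\as}-\mu_{Q_\bs})(X_1)+\var\mu_P(Y_1)+\var\mu_{P_\as}(Y_1)
\nonumber\\
&\qquad+\var\mu_P(Z_1)+\var\mu_{Q_\bs}(Z_1).\label{varq}
\end{align}

\begin{thm}\label{thm:comp}
Let both models satisfy Assumption~\ref{A1}, with $\as$ and $\bs$ minimizing the MMD to
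$P$ in their models. Suppose that both models satisfy Assumption~\ref{A2}, or that the
differences satisfy Assumption~\ref{A3}.
\begin{enumerate}
\item If $M(\ts)=0$, then $\Tn\wcv\Nc(0,1)$ in each of the following cases:
\begin{enumerate}
\item $P_\as=P$;
\item $\sigma>0$;
\item both models satisfy Assumption~\ref{A2} and $\sigma_q>0$.
\end{enumerate}
\item If $M(\ts)>0$ (resp.\ $M(\ts)<0$), then $\Tn\to+\infty$ (resp.\ $-\infty$) in
probability.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:comp}. Apart from (a)--(c), the hypotheses follow
from those of either Theorem 4.1 or Theorem 4.2 of BFM. Those theorems contain no such
proviso. Their proofs rely on the assertion, made in Lemma 1 of BFM with the argument
omitted, that (a) or (b) always holds. Section~\ref{sec:counter} shows that this
assertion, and the conclusion with it, can fail.

\begin{rem}
The assertion is true if $P$ is absolutely continuous with respect to $P_\as$. Indeed,
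if $\sigma=0$, then \eqref{varh} makes $m_\as$ constant $P_\as$-a.s., and hence equal
to the same constant $P$-a.s. Therefore
$\|m_\as\|^2=\E[m_\as(X_1)]-\E[m_\as(Y_1)]=0$. This covers all the simulation designs
of BFM.
\end{rem}

\subsection{A counterexample with vanishing variances}\label{sec:counter}

An MMD estimator can be degenerate although the MMD is positive \citep{wei}. We use the
same phenomenon for a difference of two estimators. Take $P=\Nc(0,1)$,
$k(x,y)=e^{-(x-y)^2/2}$, $F(u;\alpha)=\alpha$ and $G(v;\beta)=\beta$, with parameters
in $[-1,1]$. Then $\mmd^2(P_\alpha,P)=1+3^{-1/2}-\sqrt2e^{-\alpha^2/4}$. Thus
$\as=\bs=0$, the null holds, $P_\as\ne P$ and $\sigma=\sigma_q=0$. Assumptions 1--5 of
BFM are satisfied: all derivatives of $k$ are bounded, $k(X_1,0)$ is not constant, and
the three supports contain $0$.

Let $\an=a/\sqrt n$ with $a>0$, and $\bn=0$. Then $h_{ij}(\tn)=w_i+w_j$ and
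$q_{ij}(\tn)=w_{2i}+w_{2j}$, where, with a uniform remainder,
$$
w_i:=k(X_i,0)-k(X_i,\an)
=\Big\{-\frac{aX_i}{\sqrt n}+\frac{a^2(1-X_i^2)}{2n}\Big\}e^{-X_i^2/2}+O(n^{-3/2}).
$$
Moreover, $\tilde\sigma_\tn$ is $2(n-2)/(n-1)$ times the empirical standard deviation of
the $w_i$. Since $\E[X_1^2e^{-X_1^2}]=3^{-3/2}$ and
$\E[(1-X_1^2)e^{-X_1^2/2}]=2^{-3/2}$, we obtain
$$
n\,\Un h(\tn)=2\sum_{i=1}^nw_i\wcv\Nc\big(2^{-3/2}a^2,\,4\cdot3^{-3/2}a^2\big),\qquad
\sqrt n\,\tilde\sigma_\tn=2\cdot3^{-3/4}a+o_\Pb(1).
$$
Likewise, $n\,\Un q(\tn)$ and $\sqrt n\,\tilde\sigma_{q,\tn}$ are $O_\Pb(1)$, so they
vanish once multiplied by $\epsilon_n$. Hence $\Tn\wcv\Nc(2^{-5/2}3^{3/4}a,1)$, contrary
to Theorem 4.1 of BFM. Their Theorem 4.2 also needs a proviso. With $F\equiv G\equiv0$,
nothing depends on $\theta$ and all differences vanish, so its assumptions hold while
\eqref{stat} is identically $0/0$.

\section{Conclusion and outlook}\label{sec:concl}

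We have proved the specification theorem of BFM in full, in both of its forms. The
positive definiteness of $k$ takes the place of the expansions of degenerate
$U$-statistics, and several assumptions become unnecessary. For model comparison with
differentiable generating functions, the only excluded case is $\sigma_q=0$, where the
conclusion can fail. Without differentiability, we make no claim under the null when
$\sigma=0$ and $P_\as\ne P$. It would be useful to have a comparison test that keeps its
level in these situations too.

\appendix
\section{Proofs}

We use three textbook facts. The first two concern $U$-statistics of $N$ i.i.d.\ units
\citep[Sections 5.4 and 5.5]{serfling}.
\begin{itemize}
\item \emph{Law of large numbers.} A $U$-statistic with an integrable kernel converges
a.s.\ to its mean.
\item \emph{Central limit theorem} \citep{hoeffding}. For a symmetric square integrable
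kernel $f$ of degree two, $\sqrt N(\Un f-\bar f)\wcv\Nc(0,4v)$, where $v\ge0$ is the
variance of the conditional expectation of $f_{12}$ given the first unit.
\item If a process $\mathbb G_n$ weakly converges in the above sense, then
$\sup_f|\mathbb G_nf|=O_\Pb(1)$, and $\mathbb G_nf_n-\mathbb G_nf=o_\Pb(1)$ for random
indices $f_n$ with $\|f_n-f\|_{L_2}=o_\Pb(1)$. This is the portmanteau theorem
\citep[Theorem 1.3.4]{vw}, applied to the supremum and to the modulus of continuity.
\end{itemize}
Probabilities are outer probabilities where necessary. We write $t_n:=\an-\as$ and work
on the event $\{\an\in B\}$, whose probability tends to one.

\subsection{A deterministic bound for the variance estimator}\label{app:ineq}

\begin{lem}\label{lem:gram}
Let $d_1,\dots,d_n$ be vectors of norm at most $c>0$ in a Hilbert space. Put
$r_i:=(n-1)^{-1}\sum_{j\ne i}\langle d_i,d_j\rangle$ and $H:=n^{-1}\sum_ir_i$. Then
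$$\frac1n\sum_{i=1}^nr_i^2\le c^2\Big(H+\frac{c^2}{n-2}\Big).$$
In particular, $H\ge-c^2/(n-2)$.
\end{lem}

\begin{proof}
By the Cauchy--Schwarz inequality,
$$
(n-1)^2r_i^2\le c^2\Big\|\sum_{j\ne i}d_j\Big\|^2
\le c^2\Big\{\sum_{j,l\ne i;\ j\ne l}\langle d_j,d_l\rangle+(n-1)c^2\Big\}.
$$
Sum over $i$. Each ordered pair $(j,l)$ occurs $n-2$ times, so
$(n-1)^2\sum_ir_i^2\le c^2n(n-1)\{(n-2)H+c^2\}$. Divide by $n(n-1)(n-2)$ and use
$(n-1)/(n-2)\ge1$.
\end{proof}

A variance is at most the corresponding second moment. Thus, by \eqref{gram}, the lemma
with $d_i=D_i(\alpha)$ and $c=2$ gives \eqref{key}.

\subsection{Proof of Theorems~\ref{thm:diff} and~\ref{thm:nondiff}
(model specification)}\label{app:spec}

The next lemma settles the degenerate terms.

\begin{lem}\label{lem:deg}
Let Assumption~\ref{A1} hold and $P_\as=P$. Suppose that Assumption~\ref{A2} holds, or
that
\begin{equation}\label{tight}
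\sup_{\alpha\in B}|\Un h^c(\alpha)|=O_\Pb(n^{-1}),
\end{equation}
as is the case under Assumption~\ref{A3}. Then $\Un h(\an)=O_\Pb(n^{-1})$ and
$\tilde\sigma_\an=O_\Pb(n^{-1/2})$.
\end{lem}

\begin{proof}
By \eqref{key}, it suffices to bound $A_n(\an)$ from above by $O_\Pb(n^{-1})$. The
variable $A_n(\as)$ is non-negative with mean $4/(n-2)$, so Markov's inequality gives
\begin{equation}\label{markov}
A_n(\as)=O_\Pb(n^{-1}).
\end{equation}
Under Assumption~\ref{A2}, reflect $\an$ about $\as$. As $A_n\ge0$ and the linear terms
in Taylor's formula cancel,
$$
A_n(\an)\le A_n(\as+t_n)+A_n(\as-t_n)\le2A_n(\as)+\|t_n\|^2\,\Un L^h=O_\Pb(n^{-1}).
$$
Under \eqref{tight}, reflect the mean $m_\alpha$ of $D_i=D_i(\alpha)$ about the origin.
The linear terms cancel again:
$$
\langle D_i,D_j\rangle+\langle D_i-2m_\alpha,D_j-2m_\alpha\rangle
=2h^c_{ij}(\alpha)+2M(\alpha).
$$
Average over $i\ne j$, and apply the lower bound of Lemma~\ref{lem:gram} with $c=6$ to
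the second term:
$$\Un h(\alpha)\le2\,\Un h^c(\alpha)+2M(\alpha)+\frac{36}{n-2}.$$
The $C^2$ function $M$ attains its minimum $0$ at $\as$, so
$M(\an)=O_\Pb(\|t_n\|^2)$. Hence the right-hand side is $O_\Pb(n^{-1})$ at $\an$.
\end{proof}

The remaining terms need only first order information.

\begin{lem}\label{lem:plug}
Let Assumption~\ref{A1} and one of Assumptions~\ref{A2} and~\ref{A3} hold. Then:
\begin{enumerate}
\item[(i)] for $f\in\{h,q\}$,
$\Un f(\an)=\Un f(\as)+t_n^\top\nabla M(\as)+o_\Pb(n^{-1/2})$, and in particular
$\Un f(\an)\to M(\as)$ in probability;
\item[(ii)] $\tilde\sigma_\an\to\sigma$ and $\tilde\sigma_{q,\an}\to\sigma_q$ in
probability.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Under Assumption~\ref{A2}, $\Un f(\an)-\Un f(\as)$ differs from
$t_n^\top\Un\nabla f(\as)$ by at most $\|t_n\|^2\,\Un L^f=O_\Pb(n^{-1})$, and
$\Un\nabla f(\as)\to\nabla M(\as)$ by the law of large numbers. Under
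Assumption~\ref{A3}, it equals $M(\an)-M(\as)+o_\Pb(n^{-1/2})$, and $M$ is
differentiable at $\as$.

(ii) Expanding the square and using the boundedness of $f$, we have, uniformly in
$\alpha$,
$$
\frac1N\sum_{i=1}^N(r_i^f-\Un h)^2
=\Un f^\triangle-2\,\Un f\cdot\Un h+(\Un h)^2+O(n^{-1}).
$$
By (i), this tends to $v_f$ at $\an$ once we know that $\Un f^\triangle(\an)$ tends to
$\overline{f^\triangle}(\as)=\E[f_{12}(\as)f_{13}(\as)]$. Under Assumption~\ref{A3},
their distance is at most
$$\sup_B\big|\Un f^\triangle-\overline{f^\triangle}\big|
+\|f^\triangle(\an)-f^\triangle(\as)\|_{L_2}=o_\Pb(1).$$
Under Assumption~\ref{A2}, let
$\omega_\rho:=\sup_{\|t\|\le\rho}|f^\triangle(\as+t)-f^\triangle(\as)|$. On
$\{\|t_n\|\le\rho\}$, we have
$|\Un f^\triangle(\an)-\Un f^\triangle(\as)|\le\Un\omega_\rho$. The mean of this bound
does not depend on $n$, and it tends to zero with $\rho$ by dominated convergence.
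Markov's inequality and the law of large numbers at $\as$ finish the proof.
\end{proof}

We can now prove both theorems. Recall from \eqref{proj} that $\sigma_q>0$.
\begin{enumerate}
\item If $P_\as=P$, then $M(\as)=0$ and $\nabla M(\as)=0$. Divide the numerator and the
denominator of \eqref{stat} by $\epsilon_n$. By Lemma~\ref{lem:deg} and
$\sqrt n\epsilon_n\to\infty$, both $\sqrt n\,\Un h(\an)/\epsilon_n$ and
$\tilde\sigma_\an/\epsilon_n$ are $o_\Pb(1)$. Lemma~\ref{lem:plug} and the central limit
theorem with $N=n/2$ then give
\begin{equation}\label{final}
\Tn=\frac{\sqrt n\,\Un q(\as)+o_\Pb(1)}{\sigma_q+o_\Pb(1)}\wcv\Nc(0,1).
\end{equation}
\item If $P_\as\ne P$, then $M(\as)>0$ because $k$ is characteristic. By
Lemma~\ref{lem:plug}, $\Un h(\an)+\epsilon_n\,\Un q(\an)\to M(\as)$ in probability. The
denominator of \eqref{stat} is $O_\Pb(1)$, and it is positive with probability tending
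to one. Hence $\Tn\to+\infty$ in probability.\qed
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:comp} (model comparison)}\label{app:comp}

Now let $t_n:=\tn-\ts$. The proof of Lemma~\ref{lem:plug} did not use the particular
form of the bounded symmetric kernels $h$ and $q$, so the lemma holds for the
differences. Moreover, $\nabla M(\ts)=0$, since $\as$ and $\bs$ are interior minimizers.
Statement 2 follows, because $\Un h(\tn)+\epsilon_n\,\Un q(\tn)\to M(\ts)$ in
probability while the denominator is non-negative and $O_\Pb(1)$.

Assume $M(\ts)=0$. In case (b), Lemma~\ref{lem:plug} and the central limit theorem give
$\sqrt n\,\Un h(\tn)\wcv\Nc(0,\sigma^2)$ and
$\epsilon_n\sqrt n\,\Un q(\tn)=o_\Pb(1)$. The denominator tends to $\sigma>0$, which
proves the claim. In the other two cases, the argument leading to \eqref{final} applies
as soon as
\begin{equation}\label{goal}
\sigma_q>0,\qquad\Un h(\tn)=O_\Pb(n^{-1}),\qquad\tilde\sigma_\tn=O_\Pb(n^{-1/2}).
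\end{equation}

\medskip\noindent\emph{Case (a).} Here $P_\as=Q_\bs=P$, so \eqref{varq} yields
$\sigma_q^2\ge8\var\mu_{P_\as}(X_1)>0$. Minkowski's inequality gives
$\tilde\sigma_\tn\le\tilde\sigma^{(1)}_\an+\tilde\sigma^{(2)}_\bn$. Thus \eqref{goal}
follows if Lemma~\ref{lem:deg} applies to each model. This is clear under
Assumption~\ref{A2}. Under Assumption~\ref{A3}, the identity $Q_\bs=P$ gives
$$\Un h^{c,(1)}(\alpha)=\Un h^c(\alpha,\bs)+\Un h^{(2)}(\bs).$$
The last term is $O_\Pb(n^{-1})$ by \eqref{markov}, which required no regularity in the
parameter. So \eqref{tight} holds for the first model, and by symmetry for the second.

\medskip\noindent\emph{Case (c).} In view of (b), we may assume $\sigma=0$. Then
$h_{ij}(\ts)$ has conditional mean zero given either unit, so terms indexed by different
unordered pairs are uncorrelated. As $|h|\le8$,
\begin{equation}\label{orth}
\E\big[\{\Un h(\ts)\}^2\big]\le\frac{128}{n(n-1)},\qquad
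\E\big[r_i^h(\ts)^2\big]\le\frac{64}{n-1}.
\end{equation}
On some ball of radius $\delta$ around $\ts$, the Hessian of $h_{ij}$ has an integrable
supremum norm $L_{ij}$. For $\|\theta-\ts\|<\delta/2$, apply Taylor's formula at
$\theta$ with a step of length $\delta/(2\sqrt{1+L_{ij}})$ along the gradient. This
gives Landau's bound
$$\|\nabla h_{ij}(\theta)\|\le\Lambda_{ij}:=(32/\delta+\delta/4)\sqrt{1+L_{ij}},
\qquad\E[\Lambda_{12}^2]<\infty.$$
The centered statistic $\Un\nabla h(\ts)$ is therefore $O_\Pb(n^{-1/2})$. By
\eqref{orth}, on $\{\|t_n\|<\delta/2\}$,
\begin{align*}
|\Un h(\tn)|&\le|\Un h(\ts)|+\|t_n\|\,\|\Un\nabla h(\ts)\|+\|t_n\|^2\,\Un L
=O_\Pb(n^{-1}),\\
\tilde\sigma^2_\tn&\le\frac4n\sum_{i=1}^nr_i^h(\tn)^2
\le\frac8n\sum_{i=1}^nr_i^h(\ts)^2+8\|t_n\|^2\,\Un(\Lambda^2)=O_\Pb(n^{-1}),
\end{align*}
where the second line uses the mean value theorem and Jensen's inequality. This proves
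\eqref{goal}.\qed

\end{document}
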